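\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\def\e{\epsilon}
\def\K{\mathcal{K}}
\def\R{\mathbb{R}}

\begin{document}

\title{Formation of Discontinuities in Diffusion Problems\\
with a Caputo Derivative of Concentration-Dependent Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the subdiffusion equation whose Caputo order is a function of the
solution. In dimension three and higher, every nonconstant $C^1$ order law
admits smooth data for which the solution stays bounded but becomes
discontinuous in finite time. For boundary data that are nondecreasing in time
we obtain a complete classification: classical solutions are always global if
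and only if the dimension is at most two or the order is a nondecreasing
function of the concentration. Particular cases and examples are discussed.

\medskip
\noindent\textbf{Keywords:} fractional calculus; variable fractional order;
anomalous diffusion; finite-time singularity; global regularity.

\noindent\textbf{AMS Subject Classification:} 26A33; 35R11; 35B44; 35B65.
\end{abstract}


\section{Introduction}

Fractional derivatives of variable order describe systems whose memory changes
as they evolve \cite{Coimbra,LH,Samko}. Tavares, Almeida and Torres \cite{TAT}
derived optimality conditions for free-time variational problems involving
such derivatives, with an order that is continuous and given in advance. Their
motivation goes further. They point to concentration-dependent anomalous
diffusion, and they propose that the order should respond to the dynamics (see
also \cite{SunDyn}). Once it does, continuity of the order can no longer be
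assumed, because it is a property of the unknown solution. In this paper we ask
whether that property holds for the basic model of this kind, proposed by Sun,
Chen and Chen \cite{SCC}:
\begin{equation}
\label{model}
\frac{1}{\Gamma(1-\alpha(u(x,t)))}\int_0^t (t-\tau)^{-\alpha(u(x,t))}
u_\tau(x,\tau)\,d\tau=\Delta u(x,t),\qquad x\in\Omega\subset\R^n .
\end{equation}

The known results suggest a positive answer. For a constant order, bounded
solutions are H\"older continuous even with measurable coefficients
\cite{Zacher1}, and a concentration-dependent diffusivity gives global strong
solutions \cite{Zacher2}. Linear problems are well posed for orders depending
on $x$ \cite{KSY} and, in the presence of an additional term $u_t$, for orders
depending on $t$ \cite{WZ}. The closest work is that of Li, Wang and Wang
\cite{LWW}, who prove well-posedness and regularity with an order depending on
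the solution. Their model also contains $u_t$, so that the fractional term is
of lower order. In \eqref{model} the solution determines the order of the
leading time derivative. To our knowledge, neither global regularity for large
data nor a singularity has been established for this equation.

We show that the answer is negative for $n\geq3$, however weakly the order
depends on $u$. Suppose that $\alpha'<0$ and that the concentration on the
boundary of a small ball is raised smoothly from $0$ to $1$. On short time
scales a lower order means faster equilibration, so a sharp front travels
inwards. If the boundary value rises quickly enough, the concentration at the
centre stays close to $0$ until the front arrives, and then jumps to a value
close to $1$. The picture resembles the melting of a ball of ice \cite{HV},
although in the Stefan problem the temperature remains continuous \cite{CE}.
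In dimensions one and two we prove that monotone data never produce a
singularity. Our proofs use the extremum principle for the Caputo derivative
\cite{Luchko}, an auxiliary function in the spirit of Friedman and McLeod
\cite{FM}, and a lower bound at maximum points of the type introduced by
Constantin and Vicol \cite{CV}. Apart from standard facts on the Laplacian
\cite{GT}, everything that we use is proved here.

The text has the following structure. Section~\ref{sec:FC} contains the
definitions and two basic inequalities. In Section~\ref{sec:reg} we prove local
well-posedness (Theorem~\ref{thm:local}) and global regularity
(Theorem~\ref{thm:global}). The main results are in Section~\ref{sec:jump}: the
formation of a jump (Theorem~\ref{thm:jump}) and the resulting classification
(Theorem~\ref{thm:class}). Particular cases are treated in
Section~\ref{sec:cases}, and Section~\ref{sec:ex} gives two examples.


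\section{Fractional calculus of concentration-dependent order}
\label{sec:FC}

Throughout, $\Omega\subset\R^n$ is a bounded domain with smooth boundary and
$d(x)$ is the distance to $\partial\Omega$. The \emph{order law}
$\alpha\in C^1([0,1])$ takes values in $(0,1)$, and is extended continuously
by constants outside $[0,1]$. We write $\alpha_-=\min\alpha$,
$\alpha_+=\max\alpha$ and $\Lambda=\max|\alpha'|$. All orders below belong to
$[\alpha_-,\alpha_+]$. The letters $c,C$ denote positive constants that may
change from line to line.

For a Lipschitz function $w$ on $[0,T]$, the left Caputo derivative is
\begin{equation}
\label{caputo}
D^\beta w(t)=\frac{1}{\Gamma(1-\beta)}\int_0^t(t-\tau)^{-\beta}w'(\tau)\,d\tau .
\end{equation}
Functions given for $t\ge0$ are extended to $t<0$ by their initial value.
Integration by parts then gives
\begin{equation}
\label{marchaud}
D^\beta w(t)=\int_0^\infty\bigl(w(t)-w(t-s)\bigr)\K_\beta(s)\,ds,
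\qquad \K_\beta(s)=\frac{\beta s^{-1-\beta}}{\Gamma(1-\beta)},
\end{equation}
which we take as the definition whenever the integral converges. We have
\begin{equation}
\label{kernel}
\int_\tau^\infty\K_\beta(s)\,ds=\frac{\tau^{-\beta}}{\Gamma(1-\beta)},
\qquad
\partial_\beta\K_\beta(s)=\bigl(\log(1/s)+O(1)\bigr)\K_\beta(s).
\end{equation}
Hence, if $w$ is $L$-Lipschitz on $[0,T]$, then
\begin{equation}
\label{lip}
|D^\beta w|+|\partial_\beta D^\beta w|\le C_TL .
\end{equation}
For a function $a(x,t)$, the symbol $D^au(x,t)$ means the derivative of
$u(x,\cdot)$ at time $t$ of order $\beta=a(x,t)$. This is the combined Caputo
derivative of \cite{TAT} with $\gamma=(1,0)$ and with an order that does not
depend on the variable of integration.

\begin{definition}
A \emph{datum} is a function $g\in C^\infty(\partial\Omega\times[0,\infty))$
with $0\le g\le1$. Its harmonic extension to $\Omega$ is denoted by
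$\tilde g$. A \emph{classical solution} on $[0,T]$ of
\begin{equation}
\label{P}
D^{\alpha(u)}u=\Delta u\ \text{ in }\Omega,\qquad
u=g\ \text{ on }\partial\Omega,\qquad u(\cdot,0)=\tilde g(\cdot,0),
\end{equation}
is a function $u\in C(\overline\Omega\times[0,T])$ that is Lipschitz in $t$
uniformly in $x$, is of class $C^2(\Omega)$ for each $t$, and satisfies
\eqref{P} pointwise.
\end{definition}

Thus the system starts at equilibrium, and the equation holds for $t\le0$ as
well. Monotonicity of $g$ or $u$ refers to the variable $t$, unless we say
otherwise. We also need the auxiliary problem $(P_\chi)$, in which $\alpha(u)$
is replaced by $\alpha(\chi(x)u)$ for a smooth function
$\chi:\overline\Omega\to[0,1]$. Problem \eqref{P} is the case $\chi\equiv1$.

We record some consequences of elliptic regularity. If a solution is
$L$-Lipschitz in $t$, then $|\Delta u|\le CL$ by \eqref{lip}, so $u$ is also
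Lipschitz in $x\in\overline\Omega$. The values of $u(\cdot,t)-u(\cdot,t-s)$ at
two points $x,y$ then differ by at most $C\min\{s,|x-y|\}$. By
\eqref{marchaud}, $\Delta u$ is H\"older continuous in $x$ with exponent
$1-\alpha_+$, and Schauder estimates bound $u(\cdot,t)$ in
$C^{2,1-\alpha_+}_{\rm loc}(\Omega)$. Consequently the spatial derivatives up
to order two are continuous in $(x,t)$, and a sequence of solutions with a
common $L$ has a subsequence converging to a solution. The interior part of
this argument is local in $x$, and it applies equally to a prescribed Lipschitz
order. By dominated convergence, $D^\beta u$ and $\partial_\beta D^\beta u$ are
continuous in $(\beta,x,t)$.

\begin{lemma}
\label{lem:max}
Let $U$ be a bounded open set, $0<\tau\le1$, and let $a(x,t)$ be any order.
Let $z$ be continuous on $\overline U\times[0,t_0+\tau]$, Lipschitz in $t$ and
$C^2$ in $x\in U$. Suppose that $z\le M$ for $t\le t_0$ and on $\partial U$,
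and that $D^az-\Delta z\le f$ at the maximum points of $z$ lying in
$U\times(t_0,t_0+\tau]$, where $f\ge0$ is a constant. Then
$z\le M+C\tau^{\alpha_-}f$.
\end{lemma}

\begin{proof}
At a maximum point with $z>M$ we have $\Delta z\le0$, and the integrand in
\eqref{marchaud} is nonnegative. Therefore
$f\ge D^az\ge(z-M)\int_\tau^\infty\K_a\ge c(z-M)\tau^{-\alpha_-}$.
\end{proof}

The next lemma says that a large derivative of a monotone function is very
sensitive to the order.

\begin{lemma}
\label{lem:order}
Let $w$ be Lipschitz and nondecreasing, with values in $[0,1]$. Put
$W=D^\beta w(t)\ge0$ and $W'=\partial_\beta D^\beta w(t)$. With $C$ depending
only on $\alpha_\pm$,
$$
W'\ge-C,\qquad W'\ge-CW\ \text{ if }t\le1,\qquad
W'\ge\tfrac15W\log W\ \text{ if }W\ge C .
$$
\end{lemma}

\begin{proof}
The second inequality follows by differentiating \eqref{caputo}. By
\eqref{kernel}, there is $\theta_0\in(0,1)$ such that
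$\partial_\beta\K_\beta(s)\ge\frac12\log(1/s)\K_\beta(s)$ for $s\le\theta_0$.
The range $s\ge\theta_0$ contributes at least $-C$ to $W'$. Since
$\int_\theta^\infty\K_\beta\le1/\theta$ for $\theta\le1$, we get
$$
W'\ge-C+\tfrac12\log(1/\theta)\,(W-1/\theta)_+,\qquad 0<\theta\le\theta_0 .
$$
This gives the first inequality, and the choice $\theta=2/W$ gives the third.
\end{proof}


\section{Existence and global regularity}
\label{sec:reg}

\begin{theorem}
\label{thm:local}
For every datum, problem $(P_\chi)$ has a unique classical solution on a
maximal interval $[0,T^*)$, with $T^*>0$. If $T^*<\infty$, then $u_t$ is
unbounded on $\Omega\times[0,T^*)$. The solution takes values between
$\inf g$ and $\sup g$, and
\begin{equation}
\label{bdry}
|u(x,t)-\tilde g(x,t)|\le C_T\,d(x)\qquad\text{for }t\le T,\ t<T^*,
\end{equation}
with $C_T$ independent of $\chi$. If $g$ is nondecreasing, then so is $u$, and
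$\Delta u\ge0$.
\end{theorem}

\begin{proof}
We work on a bounded time interval, on which $|g_t|\le L_g$.

We first solve the linear problem with a prescribed Lipschitz order $a(x,t)$.
Let $D_\delta^a$ be defined by \eqref{marchaud} with the integral restricted to
$s\ge\delta$. Estimate \eqref{lip} and the elliptic bounds hold for it
uniformly in $\delta$, and so does Lemma~\ref{lem:max} when $\delta\le\tau$.
The equation $D^a_\delta u=\Delta u$ reads
$$
\frac{\delta^{-a}}{\Gamma(1-a)}\,u-\Delta u=\int_\delta^\infty u(x,t-s)\K_a(s)\,ds .
$$
Solving these elliptic Dirichlet problems on successive time intervals of
length $\delta$, we obtain a solution $u_\delta$, which is Lipschitz in $t$ by
the elliptic maximum principle. Let $L(t)$ be its Lipschitz constant in time up
to time $t$. The function $z=u_\delta(\cdot,t)-u_\delta(\cdot,t-h)$ satisfies
$|D_\delta^az-\Delta z|\le C\|a_t\|_\infty hL(t)$, by \eqref{lip}.
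Lemma~\ref{lem:max} yields
\begin{equation}
\label{step}
L(t_0+\tau)\le\max\{L(t_0),L_g\}+C\tau^{\alpha_-}\|a_t\|_\infty L(t_0+\tau).
\end{equation}
Taking $\tau$ small and iterating, we bound $L(t)$ independently of $\delta$.
Letting $\delta\to0$ gives a classical solution of the linear problem on the
whole interval. It is unique by Lemma~\ref{lem:max}, and the same argument
shows that it satisfies \eqref{step}.

Now suppose that $u$ solves $(P_\chi)$ on $[0,t_0]$, where $t_0\ge0$, and is
$L$-Lipschitz in time, with $L\ge L_g$. Let $\mathcal X$ be the set of
extensions $w$ of $u$ to $[0,t_0+\tau]$ that are $2L$-Lipschitz in $t$ and
$L'$-Lipschitz in $x$. It is complete in the uniform norm. Let $Sw$ solve the
linear problem with $a=\alpha(\chi w)$; then $Sw=u$ for $t\le t_0$. If
$L\tau^{\alpha_-}$ is small, \eqref{step} shows that $Sw$ is $2L$-Lipschitz in
$t$. Thus $|\Delta Sw|\le CL$, and $S$ maps $\mathcal X$ into itself for a
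suitable $L'$. By \eqref{lip} and Lemma~\ref{lem:max},
$\|Sw-S\hat w\|_\infty\le CL\tau^{\alpha_-}\|w-\hat w\|_\infty$. So $S$ is a
contraction for some $\tau>0$ that depends on $u$ only through $L$. This proves
existence and the assertion on $T^*$.

If $u$ and $\hat u$ both satisfy the equation, and $u$ is $L$-Lipschitz in
time, then $z=\hat u-u$ satisfies
\begin{equation}
\label{diff}
|D^{\alpha(\chi\hat u)}z-\Delta z|\le CL|z| .
\end{equation}
By Lemma~\ref{lem:max} on successive short intervals, $z\le0$ everywhere if
$z\le0$ initially and on the boundary. This gives uniqueness and the bounds by
$\inf g$ and $\sup g$. With $\hat u=u(\cdot,t-h)$ it gives monotonicity, and
then $\Delta u\geq0$ by \eqref{marchaud}. Finally, let $-\Delta\psi=1$ in
$\Omega$ and $\psi=0$ on $\partial\Omega$. Since $|D^a\tilde g|\le C$,
Lemma~\ref{lem:max} applies to $\pm(u-\tilde g)-C\psi$ with $M=f=0$, and
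\eqref{bdry} follows.
\end{proof}

In what follows, $z_h=(u(\cdot,t)-u(\cdot,t-h))/h$. If $\beta$ and $\hat\beta$
are the orders at $(x,t)$ and $(x,t-h)$, then for some $\beta'$ between them
\begin{equation}
\label{zh}
D^\beta z_h-\Delta z_h
=-\frac{\beta-\hat\beta}{h}\,\partial_\beta D^{\beta'}u(x,t-h),
\qquad |\beta-\hat\beta|\le\Lambda\chi(x)h|z_h| .
\end{equation}
We next show that a small logarithmic modulus of continuity in time already
bounds $u_t$. The weighted version is needed in Section~\ref{sec:jump}.

\begin{lemma}
\label{lem:cont}
There is $\e_0\in(0,1)$, depending only on $\alpha$, with the following
property. Let $u$ be a classical solution of $(P_\chi)$ on $[0,T]$. Let either
$\zeta\equiv1$, or $\Omega\subset B_1$ and $\zeta=|x|^P$ with $P\ge2/\alpha_-$.
Suppose that, for some $s_0\in(0,1/e]$,
\begin{equation}
\label{modulus}
|u(x,t)-u(x,t-s)|\le\omega(s):=\frac{\e_0}{\log(1/s)}
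\qquad\text{for }t\le T,\ 0<s\le s_0\zeta(x)^{\alpha_-}.
\end{equation}
If $\zeta\equiv1$, this is required only where $\chi(x)>0$. Then
$\zeta|u_t|\le C$, where $C$ depends only on $\alpha$, $P$, $s_0$ and
$L_g=\sup_{t\le T}|g_t|$.
\end{lemma}

\begin{proof}
Let $L=\sup_x\zeta(x)\operatorname{Lip}u(x,\cdot)$. We may assume that
$L>2L_g$. For all small $h$, the maximum of $\zeta|z_h|$ exceeds $L/2$. It is
therefore attained at a point $(x_0,t_0)$ with $x_0\in\Omega$, $t_0>0$ and
$\zeta(x_0)>0$. Choose $z=\pm z_h$ so that $Z=z(x_0,t_0)>0$, and put
$s_1=s_0\zeta(x_0)^{\alpha_-}$. Then
$$
z(x_0,\cdot)\le Z,\qquad \operatorname{Lip}u(x_0,\cdot)\le2Z,\qquad
\Delta z(x_0,t_0)\le Z\,\zeta\Delta(1/\zeta)(x_0)\le CZ/s_1 .
$$
If $\zeta\equiv1$ and $\chi(x_0)=0$, then \eqref{zh} gives
$0<D^\beta z=\Delta z\le0$, which is absurd. So \eqref{modulus} holds at $x_0$.

It suffices to prove that $Z\le Cs_1^{-1/\alpha_-}$. This is clear if
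$Zs_1/2<\omega(s_1)$. Otherwise there is $\tau\in(0,s_1]$ with
$\omega(\tau)=Z\tau/2$. Since
$$
\Bigl|\int_0^\tau z(x_0,t_0-s)\,ds\Bigr|
=\frac1h\Bigl|\int_0^h\bigl(u(x_0,t_0-s)-u(x_0,t_0-s-\tau)\bigr)ds\Bigr|
\le\omega(\tau),
$$
we have
$D^\beta z(x_0,t_0)\ge\K_\beta(\tau)(Z\tau-\omega(\tau))\ge c_1Z\tau^{-\beta}$.
On the other hand, an increment of $u(x_0,\cdot)$ over a time $s$ is at most
$2Zs$ for $s\le\tau$, at most $\omega(s)$ for $\tau\le s\le s_1$, and always at
most $1$. By \eqref{kernel},
$$
|\partial_\beta D^{\beta'}u(x_0,t_0-h)|\le C_1\e_0\tau^{-\beta'}+C/s_1 .
$$
Here $c_1$ and $C_1$ depend only on $\alpha$. As $h\to0$, the number $Z$ stays
bounded, so $\tau$ stays away from $0$ and $\beta'-\beta\to0$. Hence
$\tau^{-\beta'}\le2\tau^{-\beta}$ for small $h$, and \eqref{zh} gives
$$
c_1\tau^{-\beta}\le2\Lambda C_1\e_0\tau^{-\beta}+C/s_1 .
$$
If $4\Lambda C_1\e_0\le c_1$, then $\tau^{-\alpha_-}\le C/s_1$, and so
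$Z\le2/\tau\le Cs_1^{-1/\alpha_-}$.
\end{proof}

In particular, if $T^*<\infty$, then no H\"older norm of $u$ stays bounded up
to $T^*$. For monotone solutions, continuity in time follows from continuity in
space.

\begin{lemma}
\label{lem:xt}
Let $u$ be a nondecreasing classical solution of $(P_\chi)$ on $[0,T]$. Let
$0<s\le1$, $\varrho=s^{\alpha_-/3}$ and $U=B_\varrho(x)\cap\Omega$. Then
$$
u(x,t)\le\sup_Uu(\cdot,t-s)+C\varrho,
$$
where $C$ depends only on $n$, $\alpha$ and $L_g$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:max} on $U$, from time $(t-s)_+$ to time $t$, to the
function $u(y,\cdot)-|y-x|^2/\varrho^2$. We may take
$M=\sup_Uu(\cdot,t-s)+L_gs$ and $f=2n/\varrho^2$.
\end{proof}

The next estimate is special to the plane.

\begin{lemma}
\label{lem:plane}
Let $n=2$, and let $u$ be a nondecreasing classical solution of \eqref{P}. Fix
$(\bar x,\bar t)$ and $r\le1/4$ with $\overline B_{4r}\subset\Omega$, the balls
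being centred at $\bar x$. Put $k=\log(1/r)$ and
$M=\max_{\overline B_{4r}}u(\cdot,\bar t)$. There are $c_0$ and $C$, depending
only on $\alpha$, such that
$$
0<\sigma\le\frac{c_0}{k},\quad \max_{\overline B_r}u(\cdot,\bar t)\ge M-\sigma
\quad\Longrightarrow\quad
u(\bar x,\bar t)\ge M-C\sigma\log(1/\sigma).
$$
\end{lemma}

\begin{proof}
Let $f\ge0$ be a $C^2$ superharmonic function on $B_{4r}$ with
$\min_{\overline B_r}f\le\sigma$. Write $\bar f(y,\varrho)$ for its mean over
$\partial B_\varrho(y)$. For $y\in\overline B_r$ and $\varrho\le r/2$,
\begin{equation}
\label{super}
\int_{B_{2r}}f\le C\sigma r^2,\qquad \int_{B_r}|\Delta f|\le C\sigma,\qquad
\bar f(y,\varrho)\le C\sigma\log(r/\varrho).
\end{equation}
The first bound is the mean value inequality on a ball of radius $3r$. The
second follows by testing $\Delta f\le0$ with a cut-off function. For the
third, $\bar f(y,\cdot)$ is nonnegative, nonincreasing and concave in
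$\log\varrho$ on $(0,r]$, and $\bar f(y,r/2)\le C\sigma$ by the first bound.

On $B_{4r}\times(-\infty,\bar t\,]$ the function $w=M-u$ takes values in
$[0,1]$, is superharmonic in $x$ and is nonincreasing in $t$. By the first two
bounds in \eqref{super}, there is $x_1\in B_r$ with $w(x_1,\bar t)\le C\sigma$
and $\Delta u(x_1,\bar t)\le C\sigma r^{-2}$. Let $\beta=\alpha(u(x_1,\bar t))$
and $\tau=r^{2/\beta}$. By \eqref{marchaud} and monotonicity,
$$
u(x_1,\bar t)-u(x_1,\bar t-\tau)\le C\tau^\beta D^\beta u(x_1,\bar t)\le C\sigma .
$$
So \eqref{super} holds, with a larger $C$, for $f=w(\cdot,t)$ and all
$t\in[\bar t-\tau,\bar t\,]$.

Let $N=\lceil\log_2(1/\sigma)\rceil$. For $c_0$ small, $2N\sigma\le1$. For
$0\le i\le N$ put
$$
t_i=\bar t-\tau+\frac{i\tau}{N},\qquad r_i=r-\frac{ir}{2N},\qquad
H_i=\max_{\overline B_{r_i}}w(\cdot,t_i).
$$
Fix $i<N$. Define $\phi(t)=\min\{1,N(t_{i+1}-t)/\tau\}$ for all
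$t\le t_{i+1}$, and
$$
V(x)=\max_{t\le t_{i+1}}\bigl(w(x,t)-\phi(t)\bigr).
$$
The maximum is attained at some $t\in[t_i,t_{i+1}]$, so $V$ is continuous and
$w(\cdot,t_{i+1})\le V\le w(\cdot,t_i)$. For $x\in B_{r_i}$, the order $a$ at
such a point $(x,t)$ satisfies $|a-\beta|\le\Lambda(H_i+C\sigma)$. Since
$k\sigma\le1$,
$$
\Delta w(x,t)=D^aw(x,t)\ge D^a\phi(t)\ge-C(N/\tau)^a\ge-A,
\qquad A:=CNr^{-2}e^{C_2kH_i}.
$$
Thus $V+A|x|^2/4$ is touched from below, at every point of $B_{r_i}$, by a
$C^2$ function whose Laplacian at that point is nonnegative. It is therefore
subharmonic in $B_{r_i}$. Take $\varrho=r\sigma e^{-C_2kH_i}\le r/(2N)$. For
$y\in\overline B_{r_{i+1}}$, the mean value inequality and \eqref{super} give
$$
w(y,t_{i+1})\le V(y)\le C\sigma\log(r/\varrho)+A\varrho^2/4
\le C\sigma\log(1/\sigma)+C\sigma kH_i .
$$
For $c_0$ small, $H_{i+1}\le H_i/2+C\sigma\log(1/\sigma)$. Since $H_0\le1$ and
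$2^{-N}\le\sigma$, we conclude that $H_N\le C\sigma\log(1/\sigma)$.
\end{proof}

\begin{theorem}
\label{thm:global}
Let $g$ be a nondecreasing datum. If $n\le2$, or if $\alpha'\ge0$, then the
classical solution of \eqref{P} exists for all time.
\end{theorem}

\begin{proof}
Suppose that $T^*<\infty$. We bound $u_t$ on $[0,T^*)$, in contradiction with
Theorem~\ref{thm:local}.

If $\alpha'\ge0$, then $z_h\ge0$ and $\beta\ge\hat\beta$ in \eqref{zh}. By
Lemma~\ref{lem:order}, $D^\beta z_h-\Delta z_h\le Cz_h$. Applying
Lemma~\ref{lem:max} on finitely many short intervals bounds $z_h$ uniformly
in $h$.

If $n\le2$, then by Lemmas~\ref{lem:xt} and \ref{lem:cont} it is enough to
prove that
\begin{equation}
\label{log2}
u(y,t)-u(x,t)\le C/j^2\qquad\text{for }|y-x|\le4^{-j},\ j\ge1,\ t<T^* .
\end{equation}
For $n=1$ the function $u(\cdot,t)$ is convex, so \eqref{bdry} bounds $u_x$.
For $n=2$, fix $(x,t)$ and let $j_0\ge1$ be the least integer with
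$4^{-j_0}<d(x)$. For $j\ge j_0$ put
$$
b_j=\max_{\overline B_{4^{-j}}(x)}u(\cdot,t)-u(x,t),\qquad
\sigma_j=b_j-b_{j+1}\geq0 .
$$
By Lemma~\ref{lem:plane}, either $\sigma_j>c/j$ or $b_j\le C\sigma_j^{2/3}$. In
the second case, unless $b_{j+1}=0$,
$$
b_{j+1}^{-1/2}-b_j^{-1/2}\ge\tfrac12\sigma_jb_j^{-3/2}\ge c' .
$$
Let $J\ge j_0$, fix an integer $I>4/c$, and consider the blocks of indices
$[2^iJ,2^{i+1}J)$ with $0\le i<I$. A block in which the first case occurs for
at least half of the indices contributes at least $c/4$ to
$\sum\sigma_j\le1$. So in some block the second case occurs at least $J/2$
times, whence $b_{2^IJ}\le C/J^2$. This proves \eqref{log2} for $j\ge2^Ij_0$.
If $j<2^Ij_0$, then either $j_0=1$ and \eqref{log2} is trivial, or
$d(x)\le4^{1-j_0}\le4^{1-j/2^I}$ and \eqref{log2} follows from \eqref{bdry}.
\end{proof}


\section{Formation of a discontinuity}
\label{sec:jump}

From here to the end of the proof of Theorem~\ref{thm:jump} we take $n\ge3$,
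$\Omega=B_R$ with $R<1$, and a nondecreasing datum $g=g(t)$. We write $r=|x|$.
To describe the singularity, we first continue the solution beyond it.

\begin{definition}
A \emph{punctured solution} is a continuous function
$u(r,t)\in[0,1]$ on $(0,R]\times[0,\infty)$ that satisfies \eqref{P} for
$x\ne0$, is nondecreasing in $r$ and in $t$, is Lipschitz in $t$ on compact
sets, and is of class $C^2$ in $r\in(0,R)$. Its \emph{central value} is
$m(t)=\lim_{r\to0}u(r,t)$.
\end{definition}

For such a solution $\Delta u$ is nonnegative and bounded on compact subsets of
$(0,R]\times[0,\infty)$. Hence $v=ru_r$ is continuous there, and $r^{n-1}u_r$
is nondecreasing in $r$. In particular,
\begin{equation}
\label{flux}
u(r,t)-u(r/\theta,t)\le\theta^{n-2}v(r,t)\qquad\text{for }\theta>1 .
\end{equation}
As $u$ is bounded, $r^{n-1}u_r\to0$ when $r\to0$. So at each time the equation
also holds in the whole ball in the sense of distributions, with no source at
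the centre.

\begin{theorem}
\label{thm:punct}
A punctured solution exists. Every punctured solution agrees with the classical
solution for $t<T^*$.
\end{theorem}

\begin{proof}
Let $\chi_j$ be radial, equal to $0$ for $r\le R/j$ and to $1$ for $r\ge2R/j$.
By uniqueness, the solution $u_j$ of $(P_{\chi_j})$ is radial. Fix $T$. For
$t\le T$, as long as $u_j$ exists, subharmonicity and \eqref{bdry} give
$0\le r^{n-1}\partial_ru_j\le C$. By Lemma~\ref{lem:xt}, for $s_0$ small,
$$
u_j(r,t)-u_j(r,t-s)\le Cr^{1-n}s^{\alpha_-/3}\le Cs^{\alpha_-/6}\le\omega(s)
\qquad\text{if }s\le s_0r^{6n/\alpha_-},
$$
with $C$ and $s_0$ independent of $j$. Since $\chi_j$ vanishes near the origin,
Lemma~\ref{lem:cont} with $\zeta\equiv1$ (and a smaller $s_0$, depending on
$j$) shows that $u_j$ is global. The same lemma with $P=6n/\alpha_-^2$ gives
$r^P\partial_tu_j\le C$ for $t\le T$, uniformly in $j$. A subsequence therefore
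converges to a punctured solution.

Let $\hat u$ be a punctured solution and $u$ the classical one, and suppose
that they agree up to time $t_0<T^*$. Inequality \eqref{diff} involves only the
Lipschitz constant of $u$. Apply Lemma~\ref{lem:max} to
$\pm(\hat u-u)-(\delta/r)^{n-2}$ on $\delta<r<R$, and let $\delta\to0$. On
$[0,t_0+\tau]$ we obtain
$\sup|\hat u-u|\le CL\tau^{\alpha_-}\sup|\hat u-u|$. Taking $\tau$ small and
iterating completes the proof.
\end{proof}

We can now state our main result.

\begin{theorem}
\label{thm:jump}
Let $n\ge3$ and $\alpha'<0$ on $[0,1]$. Let $0<\e<1/4$ and $p>2/\alpha(0)$.
There is $R_0>0$ such that the following holds for every $R\le R_0$ and every
smooth nondecreasing $g$ with $g(0)=0$ and $g(t)=1$ for $t\ge R^p$. For every
punctured solution $u$ there is a time $t_*\in(R^p,CR^{2/\alpha(0)}]$, where
$C=C(n,\alpha)$, such that
\begin{equation}
\label{jump}
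m(t)<\e\quad\text{for all }t<t_*,\qquad
u(r,t_*)\ge1-\e\quad\text{for all }r\in(0,R].
\end{equation}
In particular, $u$ and $\alpha(u)$ are discontinuous at $(0,t_*)$, and
$T^*\le t_*$.
\end{theorem}

The proof rests on three lemmas. In each of them $\alpha'<0$, so that
$\alpha_+=\alpha(0)$, and $u$ is a punctured solution with $g(0)=0$. The
smallness required of $R$ depends on $n$, $\alpha$, $\e$ and the parameters
named in the lemma, but not on $g$ or $u$. The first lemma says that a region
of low concentration recedes slowly.

\begin{lemma}
\label{lem:slow}
Let $\ell\ge0$, $\eta>0$, $\ell+2\eta\le1$ and $q>2/\alpha(\ell+2\eta)$. If $R$
is small, $\varrho\le R$ and $u(\varrho,t_0)\le\ell$ for some $t_0\geq0$, then
$u(\varrho/2,t_0+(4\varrho)^q)<\ell+\eta$.
\end{lemma}

\begin{proof}
The harmonic function $H=4(1-(\varrho/(2r))^{n-2})$ vanishes at $r=\varrho/2$
and is at least $2$ at $r=\varrho$. Let $G\in C^2(\R)$ be convex, with $G=0$ on
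$(-\infty,0]$ and $G'=1$ on $[\eta,\infty)$. Put $\tau=(4\varrho)^q$ and
$$
\bar u=\ell+G(H)+\frac\eta2\Bigl(1+\bigl((t-t_0)_+/\tau\bigr)^{\alpha_-}\Bigr).
$$
On $0<r\le\varrho$ we have $u<\bar u$ if $t\le t_0$ or $r=\varrho$. Suppose
that $u$ touches $\bar u$ on $[\varrho/2,\varrho]$ for the first time at some
$t\le t_0+\tau$. At that time $u\le\bar u$ also for $r<\varrho/2$, because
there $\bar u$ is constant in $r$ and $u_r\ge0$. So at the contact point, with
$a=\alpha(u)$, formulas \eqref{marchaud} and \eqref{kernel} give
$$
c\eta\tau^{-a}\le c\eta\tau^{-\alpha_-}(t-t_0)^{\alpha_--a}
\le D^a\bar u\le D^au=\Delta u\le\Delta\bar u=G''(H)|\nabla H|^2 .
$$
In particular $G''(H)>0$. Hence $H<\eta$, $u=\bar u\le\ell+2\eta$ and
$a\ge\alpha(\ell+2\eta)$. It follows that
$(4\varrho)^{-q\alpha(\ell+2\eta)}\le C\varrho^{-2}$, which is false for small
$\varrho$.
\end{proof}

The second lemma says that the concentration is almost $1$ behind a front that
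does not move too fast. This is where $n\ge3$ is essential. Set
$$
\mu=\alpha_-/2,\qquad \lambda=4(2/\e)^{1/\mu}.
$$
It will matter that $\lambda$ does not depend on the exponent $q$ below.

\begin{lemma}
\label{lem:fast}
Let $2<q<2/\alpha(1/2)$, and let $R$ be small. Suppose that $0<\lambda\rho\le R$,
that $g(t_1-R^q)=1$, and that
\begin{equation}
\label{behind}
u(r,t)\ge1/2\qquad\text{whenever }4\rho\le r\le R,\quad t_1-r^q\le t\le t_1 .
\end{equation}
Then $u(\lambda\rho,t_1)>1-\e$.
\end{lemma}

\begin{proof}
Fix $q'\in(q,2/\alpha(1/2))$. Put $\nu=\mu/q\le\alpha_-/4$,
$\gamma=q'\nu-\mu>0$, and
$$
X=t_1-t+(4\rho)^q+r^{q'},\qquad Y=r^{-\mu}X^\nu,\qquad \theta=r^{q'}/X\in(0,1).
$$
Then $rY_r=(-\mu+\nu q'\theta)Y$, $r\theta_r=q'\theta(1-\theta)$ and
$\theta Y\le r^\gamma$. Since $n-2-\mu\ge1/2$,
$$
r^2\Delta Y\le\bigl(-\mu(n-2-\mu)+C_3\theta\bigr)Y\le-\tfrac\mu2Y+C_3r^\gamma .
$$
So $\bar w=Y+C_3\gamma^{-1}(R^\gamma-r^\gamma)$ satisfies
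$r^2\Delta\bar w\le-\mu Y/2$. For every order $a\le\alpha(1/2)$,
$$
D^a\bar w\ge-r^{-\mu}\int_0^\infty\bigl((X+s)^\nu-X^\nu\bigr)\K_a(s)\,ds
\ge-CX^{-a}Y\ge-Cr^{-q'\alpha(1/2)}Y .
$$
As $q'\alpha(1/2)<2$, we have $D^a\bar w-\Delta\bar w>0$ for these orders when
$R$ is small.

Suppose that $1-u-\bar w$ is positive somewhere on $(0,R]\times[0,t_1]$. Its
maximum is attained, because $Y\to\infty$ uniformly as $r\to0$. At a maximum
point $Y<1$, that is, $X<r^q$. Thus $r>4\rho$ and $t>t_1-r^q$. The hypotheses
now give $t>0$, $r<R$ and $u\ge1/2$, so that $a=\alpha(u)\le\alpha(1/2)$. At
this point
$$
0\le(D^a-\Delta)(1-u-\bar w)=-(D^a-\Delta)\bar w<0,
$$
a contradiction. Therefore
$1-u(\lambda\rho,t_1)\le\bar w(\lambda\rho,t_1)\le(4/\lambda)^\mu+CR^\gamma<\e$.
\end{proof}

The third lemma prevents the front from flattening. For $\kappa\in(0,1)$ define
\begin{equation}
\label{J}
k=\log\frac1r,\qquad y=k^{3/4}(u-\e)+k^{1/2},\qquad
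F(y)=\frac{y_+^2}{1+y_+^2},\qquad J=v-\kappa F(y),
\end{equation}
where $v=ru_r$ as before.

\begin{lemma}
\label{lem:front}
Let $\kappa\in(0,1)$, and let $R$ be small. There is no point
$(r_1,t_1)\in(0,R)\times(0,1]$ at which $y>0$ and $J=0$, and such that $J\ge0$
on $I\times[0,t_1]$ for a neighbourhood $I$ of $r_1$.
\end{lemma}

\begin{proof}
Suppose that there is such a point, and take $I$ compact in $(0,R)$. Write
$a=\alpha(u)$, $\varphi=\kappa F(y)$, $W=\Delta u=D^au$ and
$W'=\partial_\beta D^\beta u|_{\beta=a}$. We first show that
\begin{equation}
\label{touch}
\Delta\varphi-D^a\varphi\le2W+\alpha'(u)vW'\qquad\text{at }(r_1,t_1).
\end{equation}
Let $u^h(r,t)=u(e^hr,t)$ and $v_h=(u^h-u)/h$. As $h\to0$, uniformly on
$I\times[0,t_1]$, we have $v_h\to v$ and
$$
\Delta v_h-D^av_h=\frac{e^{2h}D^{\alpha(u^h)}u^h-D^au^h}{h}
\longrightarrow2W+\alpha'(u)vW' .
$$
For $\delta>0$, the minimum points of
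$v_h-\varphi+\delta((r-r_1)^2+t_1-t)$ on $I\times[0,t_1]$ tend to $(r_1,t_1)$.
At these points $(\Delta-D^a)(v_h-\varphi)\ge-C\delta$, with $C$ independent of
$h$ and $\delta$. The functions $\Delta\varphi$ and $D^a\varphi$ are continuous
near $(r_1,t_1)$. Letting $h\to0$ and then $\delta\to0$ proves \eqref{touch}.

From now on everything is evaluated at $(r_1,t_1)$. Constants depend only on
$n$, $\alpha$ and $\kappa$, and $k\ge\log(1/R)$ is large. A dot denotes
$r\partial_r$, so that $\dot k=-1$ and $r^2\Delta f=\ddot f+(n-2)\dot f$. Put
$$
N=k^{3/4},\qquad Q=r^2W,\qquad S=Nv+k^{-1/2}.
$$
Direct computation gives
$$
\dot y=Nv+\frac{k^{1/2}-3y}{4k},\qquad
r^2\Delta y=NQ-\frac{3Nv}{2k}+(n-2)\frac{k^{1/2}-3y}{4k}-\frac{k^{1/2}+3y}{16k^2}.
$$
Recall that $v=\kappa F(y)$. If $y\le1$, then $y/k\le k^{-1/2}S$. If $y>1$,
then $v\ge\kappa/2$ and $y\le2N$, so $y/k\le CS/k$. In both cases
$$
S/5\le\dot y\le S,\qquad r^2\Delta y\ge NQ-CS .
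$$
Since $\dot J=0$, we have $\dot v=\kappa F'\dot y$, and therefore
\begin{equation}
\label{Q}
Q=\kappa F'\dot y+(n-2)v,\qquad Q\ge v>0,\qquad \kappa F'S\le5Q .
\end{equation}
It follows that
$$
r^2\Delta\varphi=\kappa F''\dot y^2+\kappa F'r^2\Delta y
\ge\kappa F''\dot y^2+\kappa F'NQ-CQ .
$$
Let $F_*=\max_{(-\infty,y]}F'\le1$. As $u$ is nondecreasing in time,
\eqref{marchaud} gives $r^2D^a\varphi\le\kappa F_*NQ$. Inserting these bounds
in \eqref{touch} and using $\alpha'<0$, we arrive at
\begin{equation}
\label{key}
|\alpha'(u)|\,v\,r^2W'+\kappa F''\dot y^2\le CQ+\kappa(F_*-F')NQ .
\end{equation}
Note that $F'=2y/(1+y^2)^2$ and $F''=2(1-3y^2)/(1+y^2)^3$ for $y>0$.

Suppose first that $y\le1/2$. Then $F''\ge1/4$ and $F_*=F'$. By
Lemma~\ref{lem:order}, $W'\ge-CW$, so \eqref{key} gives $S^2\le CQ$. On the
other hand, $S^2\ge Nvk^{-1/2}=k^{1/4}v$ and $v\ge\frac45\kappa y^2$. Hence
$v\le k^{-1/4}S^2$ and $y\le Ck^{-1/8}S$, and \eqref{Q} gives
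$$
Q\le2yS+(n-2)v\le Ck^{-1/8}S^2 .
$$
These two bounds are incompatible for large $k$.

Suppose now that $y>1/2$. Then $v\ge\kappa/5$ and
$W=e^{2k}Q\ge e^{2k}v\ge e^k$. By Lemma~\ref{lem:order}, $r^2W'\ge kQ/5$.
Moreover $F''\ge-\frac32F'$, so \eqref{Q} gives
$\kappa F''\dot y^2\ge-\frac32\dot yQ\ge-CNQ$. Since $\min|\alpha'|>0$,
inequality \eqref{key} becomes $ckQ\le Ck^{3/4}Q$. This too is false for
large $k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
We fix, in this order,
$$
\kappa=\frac{\e}{8}\lambda^{2-n},\qquad \eta=\frac{\kappa}{10},\qquad
q\in\Bigl(\frac{2}{\alpha(1/2-\eta)},\frac{2}{\alpha(1/2)}\Bigr),
$$
and then $R_0$ so small that all the applications of the lemmas below are valid
and $k^{-1/4}\le\e/2$ for $r\le R_0$.

\emph{Step 1: the time $t_*$.} Choose $\eta_0\in(0,\e/4]$ with
$p>2/\alpha(2\eta_0)$. Lemma~\ref{lem:slow}, with $(0,\eta_0,p)$ in place of
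$(\ell,\eta,q)$, gives
\begin{equation}
\label{early}
u\bigl(R/2,(4R)^p\bigr)<\e/4 .
\end{equation}
For $\tau\le1$ and a suitable $C$, the function
$$
\underline u=\min\{1,(t-R^p)_+/\tau\}-C\tau^{-\alpha(0)}(R^2-r^2)-(\delta/r)^{n-2}
$$
satisfies $D^a\underline u\le\Delta\underline u$ for every order $a$.
Lemma~\ref{lem:max} gives $\underline u\le u$ on $\delta<r<R$. Letting
$\delta\to0$, and taking for $\tau$ a large multiple of $R^{2/\alpha(0)}$, we
get $m(R^p+\tau)\ge1/2$. Hence $t_*=\sup\{t:m(t)<\e\}$ satisfies
$(4R)^p\le t_*\le CR^{2/\alpha(0)}<1$. The function $m=\inf_ru(r,\cdot)$ is
nondecreasing and upper semicontinuous. Thus $m(t)<\e$ for $t<t_*$, and
$m(t_*)\ge\e$.

\emph{Step 2: a first contact point.} We claim that $J>0$ on
$$
E=\{(r,t)\in(0,R]\times[0,t_*):\ \e-k^{-1/4}\le u\le1-\e\}.
$$
The lower bound on $u$ is equivalent to $y\ge0$. On $E$ we have $u\ge\e/2>0$.
Wherever $u>0$ we have $\Delta u=D^au>0$, so $r^{n-1}u_r$ is strictly
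increasing in $r$ there. Hence $v>0$ on $E$. For $t'<t_*$ the set
$E\cap\{t\le t'\}$ is compact, because $m(t')<\e$ keeps it away from $r=0$.

If the claim fails, there is a first time $t_1\in(0,t_*)$ at which $J\le0$ at
some point $(r_1,t_1)\in E$. Where $y\le0$ we have $J=v\ge0$. A point
$(r,t_1)\in E$ with $y>0$ is a limit of points $(r,t)\in E$ with $t<t_1$.
Therefore
\begin{equation}
\label{Jpos}
J\ge0\qquad\text{wherever }t\le t_1\text{ and }u\le1-\e .
\end{equation}
At $(r_1,t_1)$ we thus have $J=0$, $y>0$ and $v<\kappa$. If $r_1<R$ and
$u(r_1,t_1)<1-\e$, then $u\le1-\e$ on $I\times[0,t_1]$ for a neighbourhood $I$
of $r_1$, and \eqref{Jpos} contradicts Lemma~\ref{lem:front}. If $r_1=R$, then
$g(t_1)<1$, so $t_1<R^p$. In that case \eqref{early} and \eqref{flux} give
$v\ge2^{2-n}\e/4>\kappa$, again a contradiction.

\emph{Step 3: the remaining case $u(r_1,t_1)=1-\e$.} Put $\rho=r_1/\lambda$. By
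\eqref{flux},
$$
u(\rho,t_1)\ge1-\e-\lambda^{n-2}\kappa>1/2 .
$$
We verify the hypotheses of Lemma~\ref{lem:fast}. Let $4\rho\le r\le R$ and
$0\le t\le t_1$, and suppose that $u(r,t)<1/2$. Wherever $3/8\le u\le1/2$ we
have $y\ge1$, and so $v\ge\kappa/2$ by \eqref{Jpos}. Integrating over
$[r/2,r]$ gives
$$
u(r/2,t)\le\tfrac12-\min\{\tfrac18,\tfrac\kappa2\log2\}\le\tfrac12-3\eta .
$$
Lemma~\ref{lem:slow}, with $\ell=1/2-3\eta$ and $\varrho=r/2$, yields
$u(r/4,t+(2r)^q)<1/2$. Since $u(r/4,t_1)\ge u(\rho,t_1)>1/2$, we conclude that
$$
t+(2r)^q<t_1 .
$$
For $(r,t)=(R,0)$ this gives $t_1>2R^q$. The times occurring in \eqref{behind}
are therefore positive, and \eqref{behind} follows. Also
$u(R/2,t_1)\ge u(\rho,t_1)>1/2$, so $t_1>2R^p$ by \eqref{early}. Thus
$t_1-R^q>t_1/2>R^p$ and $g(t_1-R^q)=1$. Lemma~\ref{lem:fast} now gives
$u(r_1,t_1)>1-\e$, a contradiction. The claim of Step 2 is proved.

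\emph{Step 4: the jump.} Suppose that $m(t_*)<1-\e$. Then
$\e\le u(r,t_*)<1-\e$ for all small $r$. For each such $r$, the point $(r,t)$
lies in $E$ when $t<t_*$ is close to $t_*$. By continuity $J(r,t_*)\ge0$, and
$y(r,t_*)\ge k^{1/2}\ge1$. Hence $ru_r(r,t_*)\ge\kappa/2$ for all small $r$,
which is impossible for a bounded function. This proves \eqref{jump}. Since $m$
is discontinuous at $t_*$, Theorem~\ref{thm:punct} gives $T^*\le t_*$.
\end{proof}

We do not claim that $T^*=t_*$, or that the punctured solution is unique after
$T^*$; the jump occurs in every one of them. Together with
Theorem~\ref{thm:global}, we obtain the following classification.

\begin{theorem}
\label{thm:class}
Let $n\ge1$, and let $\alpha:[0,1]\to(0,1)$ be of class $C^1$. Problem
\eqref{P} has a global classical solution for every smooth bounded domain in
$\R^n$ and every nondecreasing datum if and only if $n\le2$ or $\alpha$ is
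nondecreasing.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:global}. If $n\ge3$ and $\alpha$ is not
nondecreasing, then $\alpha'<0$ on some interval $[A,B]\subset[0,1]$. The
substitution $u=A+(B-A)U$ transforms \eqref{P}, for data with values in
$[A,B]$, into the same problem for $U$ with the order law
$\alpha(A+(B-A)U)$. Theorem~\ref{thm:jump} applies to this law.
\end{proof}


\section{Particular cases}
\label{sec:cases}

We now draw three consequences of the results above.

\subsection{Nonincreasing data}

The substitution $u\mapsto1-u$ replaces $\alpha(u)$ by $\alpha(1-u)$ and
reverses the monotonicity of the datum. Hence all nonincreasing data, on all
domains, give global classical solutions if and only if $n\le2$ or $\alpha$ is
nonincreasing.

\subsection{Arbitrary data}

Let $n\ge3$. A nonconstant order law has $\alpha'<0$ or $\alpha'>0$ on some
interval, and so it produces a jump for a suitable smooth monotone datum on a
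small ball. For a constant law the problem is linear, and the first part of the
proof of Theorem~\ref{thm:local} gives a global solution. Thus, for $n\ge3$,
problem \eqref{P} is globally solvable in the classical sense for all domains
and data if and only if the order is constant. For $n\le2$ and data that are
not monotone, we have local well-posedness and the criterion of
Lemma~\ref{lem:cont}, but we leave global regularity open.

\subsection{Free terminal time}

In the setting of Theorem~\ref{thm:jump}, regard $m(T)$ as a terminal state,
with $T$ free. It passes from $0$ to at least $1-\e$, and yet it never meets
the horizontal terminal line $m(T)=1/2$. The least $T$ with $m(T)\ge1/2$ is
$t_*$, where the trajectory and its order are both discontinuous.
Transversality conditions such as those of \cite{TAT}, which involve the
derivative of the state at the terminal time, therefore cannot be transferred
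to this model without an additional regularity hypothesis.


\section{Examples}
\label{sec:ex}

Let $\Theta:[0,\infty)\to[0,1]$ be smooth and nondecreasing, with $\Theta=0$
near $0$ and $\Theta=1$ on $[1,\infty)$. Consider first
$$
\alpha(u)=\frac45-\frac u5,\qquad \Omega=B_R,\qquad g(t)=\Theta(t/R^3).
$$
Here $2/\alpha(0)=5/2<3$. If $n=3$ and $R$ is small, Theorem~\ref{thm:jump}
with $\e=1/100$ shows that the concentration at the centre jumps from at most
$0.01$ to at least $0.99$. This happens after the boundary value has become
constant. At that instant the order drops from at least $0.798$ to at most
$0.602$. On an interval or a disc, the same law and the same datum give a
global classical solution for every $R$, by Theorem~\ref{thm:global}. After
rescaling $x$, a small radius is the same as a large diffusivity $R^{-2}$ on
the unit ball. We have made no attempt to optimize $R_0$.

As a second example, take $\alpha(u)=1/2+\delta u$ with $0<\delta<1/2$. Every
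nondecreasing datum gives a global classical solution, in every dimension.
However, for $n\ge3$ and $R$ small in terms of $\delta$, the datum
$g(t)=1-\Theta(t/R^4)$ produces a jump at the centre from at least $0.99$ to at
most $0.01$, because $2/\alpha(1)<4$. Thus an arbitrarily small perturbation of
a constant order can produce a discontinuity of almost full amplitude.


\end{document}
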